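# Imitating a Fractional Stock Index with Stale Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hurst parameter above 1/2 in high-frequency index data is often read as evidence against market efficiency. We determine when index data can support this reading in a model where the stocks are martingales, they trade at independent Poisson times, and the index adds up their last traded prices. Fix $H\in(1/2,1)$. We construct markets of Brownian stocks whose $N$ index returns are arbitrarily close in total variation to increments of fractional Brownian motion with parameter $H$. These markets have order $N^{2H-1/2}$ nonnegatively correlated stocks, with mean waiting times between trades of order at most $N$. Both orders are optimal. With fewer stocks, an explicit test separates the two models for arbitrary correlations and arbitrary exogenous volatility. With shorter waiting times, the same test succeeds when the correlations are nonnegative. Matching only the covariance over $N$ minutes, which suffices to mislead a wavelet estimator on those scales, takes order $N^{2H-1}$ nonnegatively correlated stocks.

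**Key Words:** High-frequency data, nonsynchronous trading, market efficiency, fractional Brownian motion, scale spectrum, total variation

## 1 Introduction

Fractional Brownian motion (fBm) is the standard alternative to the random walk when returns appear to be long-range dependent. Its Hurst parameter $H$ has an economic meaning, since a traded fBm with $H\neq1/2$ admits arbitrage [17]. Bayraktar, Poor and Sircar [3] estimated $H$ from one-minute S&P 500 data with the wavelet log-scale spectrum. They found values near 0.6, which moved toward 1/2 after 1997, and interpreted the change as a gain in efficiency. They also argued that the estimator is robust to trends, seasonalities and stochastic volatility.

An index, however, is computed from the last trades of its constituents, and some of these trades are old. It has been known since Fisher [6] that this makes index returns autocorrelated. The effect was quantified by Scholes and Williams [18] and by Lo and MacKinlay [12]. Boudoukh et al. [4] stressed the role of unequal trading rates, and [16] is a recent discussion. These results concern second moments. They leave open whether a better procedure, using the whole law of the returns, could be robust to stale prices as well.

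This paper answers that question for Poisson trading. With $N$ observations, no procedure has this robustness if the index may contain a large multiple of $N^{2H-1/2}$ stocks and waiting times may be a large multiple of $N$ (Theorem 2.1). If the number of stocks is a small multiple of $N^{2H-1/2}$, an explicit test tells the two models apart. It also does so if the waiting times are a small multiple of $N$ and the correlations are nonnegative (Theorem 2.2).

The exponent has a simple heuristic explanation. Over $N$ minutes, fBm has a predictable movement of size $N^H$. If $M$ slow stocks produce this movement, each of their trades moves the index by about $N^H/M$. Together they add a random amount of order $N^{2H}/M$ to the realized variance. This goes unnoticed only if it is below the sampling error $\sqrt N$.

### 1.1 Fractional Brownian Motion

Throughout, $H\in(1/2,1)$ is fixed and $\alpha=2H-1$. Let $Q_N$ be the law of the first $N$ unit increments of a standard fBm. It is centered Gaussian with covariance matrix $\Gamma=(\varrho(s-t))_{s,t\le N}$, where

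$$
\varrho(k)=H(2H-1)\int_0^1\!\!\int_0^1|k+x-y|^{2H-2}\,dx\,dy. \tag{1}
$$

The unit variance is no restriction, because the markets below can be rescaled.

We write $d_{TV}$ for total variation distance and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Symmetric matrices are ordered as quadratic forms. The positive constants $C$ and $c_0$ depend only on $H$ and may change from line to line. Subscripts, as in $C_J$, show further dependence.

### 1.2 Markets with Stale Prices

A *market* with $M$ stocks consists of prices and trading times. The weighted log prices $X=(X^1,\dots,X^M)$ satisfy

$$
dX_t=\sigma_t\,dW_t,\qquad t\in\mathbb R,
$$

where $W$ is an $M$-dimensional Brownian motion and $\sigma$ is a matrix process with locally square integrable paths. Stock $i$ trades at the points of a Poisson process on $\mathbb R$ with rate $\lambda_i\in(0,\infty]$. The volatility $\sigma$, the process $W$ and the $M$ Poisson processes are mutually independent.

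Let $\tau_i(t)$ be the last trade of stock $i$ at or before $t$, with $\tau_i(t)=t$ if $\lambda_i=\infty$. The index and its returns are

$$
I_t=\sum_{i=1}^M X^i(\tau_i(t)),\qquad r_t=I_t-I_{t-1}.
$$

We denote the law of $(r_1,\dots,r_N)$ by $P_N$ and the longest mean waiting time by $T=\max_i1/\lambda_i$. This is a continuous-time, multifactor version of the model in [12].

The market has *constant volatility* if $\sigma$ is a fixed nonrandom matrix. It has *nonnegative correlations* if all entries of $\sigma_t\sigma_t^\top$ are nonnegative. A market with constant volatility is efficient in a strong sense. Every trade takes place at a Brownian price, and the recorded price of each stock has martingale increments in its own filtration.

### 1.3 Long-Range Dependence from Aggregation

Granger [7] showed that aggregating short-memory series can produce long memory. Limit theorems that relate the number of components to the time horizon appear in Mikosch et al. [13] and in Pilipauskaitė and Surgailis [15]. In finance, fBm has been derived from shot noise by Klüppelberg and Kühn [10] and from inert investors by Bayraktar, Horst and Sircar [2]. These are weak limits after time is rescaled, so they do not control statistics that use every observation. We know of no earlier total variation result for a stale index, and of no matching lower bound on the number of stocks.

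Our construction uses the representation of fBm through Ornstein–Uhlenbeck processes (see [5, 7]). It discretizes this representation by Gaussian quadrature on geometric intervals, as in Harms [8] and Bayer and Breneis [1]. The new work lies in controlling the non-Gaussian trading noise and in showing that it cannot be hidden with fewer stocks.

Section 2 contains the construction and the test. Section 3 treats the scale spectrum and the S&P 500, and Section 4 concludes. Some standard inequalities are collected in the Appendix.

## 2 The Imitation Threshold

### 2.1 Stale Prices and fBm

For $u\in\mathbb C^N$, let $\hat u$ be the Fourier transform of the step function $\sum_tu_t1_{(t-1,t]}$. For an even function $f$, define the matrix $\Gamma[f]$ by

$$
u^*\Gamma[f]u=\frac1{2\pi}\int_{\mathbb R}|\hat u(\xi)|^2f(\xi)\,d\xi .
$$

Then $\Gamma[1]=\mathrm{Id}$, and $\Gamma=\Gamma[f_H]$, where $f_H(\xi)$ is a positive multiple of $|\xi|^{-\alpha}$.

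Put $F_\lambda(\xi)=\lambda^2/(\lambda^2+\xi^2)$. The substitution $\lambda=|\xi|x$ shows that

$$
f_H=\int_0^\infty F_\lambda\,\mu(d\lambda),\qquad \mu(d\lambda)=b_H\lambda^{-2H}d\lambda, \tag{2}
$$

for a constant $b_H>0$. We also have

$$
\Gamma\ge c_0\,\mathrm{Id},\qquad \Gamma[F_\lambda]\ge c_0\,\mathrm{Id},\qquad 0\le \mathrm{Id}-\Gamma[F_\lambda]\le \frac C\lambda\,\mathrm{Id}\qquad(\lambda\ge1). \tag{3}
$$

Indeed, $|\hat u(\xi)|^2=|\sum_t u_te^{-i\xi t}|^2\,4\xi^{-2}\sin^2(\xi/2)$. The first two bounds follow by restricting the integral to $[-\pi,\pi]$. The third follows from $\sum_k(\lambda^2+(\xi+2\pi k)^2)^{-1}\le C/\lambda$.

Now take one stock whose price is a standard scalar Brownian motion $W$ and whose rate is $\lambda<\infty$. Its recorded returns and their conditional mean are

$$
Y_t=W(\tau(t))-W(\tau(t-1)),\quad t=1,\dots,N,\qquad \bar Y=\mathbb E\{Y\mid W\}.
$$

Since $t-\tau(t)$ is exponential,

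$$
\mathbb E\{W(\tau(t))\mid W\}=\int_0^\infty W(t-a)\lambda e^{-\lambda a}\,da.
$$

The derivative of this process is the Ornstein–Uhlenbeck process $\int_{-\infty}^t\lambda e^{-\lambda(t-s)}dW_s$. Hence

$$
\bar Y\sim\mathcal N(0,\Gamma[F_\lambda]). \tag{4}
$$

Thus (2) expresses fBm as a superposition of the mean responses of stale stocks.

### 2.2 Construction of an Imitating Market

**Theorem 2.1.** *For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that, for all large $N$, some market with constant volatility and nonnegative correlations satisfies*

$$
M\le C_\varepsilon N^{2H-1/2},\qquad T\le C_\varepsilon N,\qquad d_{TV}(P_N,Q_N)\le\varepsilon .
$$

We first reduce (2) to finitely many rates. Put $\nu_j=2^j/N$ and $O_j=(\nu_j,2\nu_j]$. Let $j_1$ be the integer for which $\Lambda=\nu_{j_1}$ lies in $[N,2N)$. Fix an integer $J\ge1$ and set $k_j=J+2\max(j,0)$.

For $-J\le j<j_1$, take the $k_j$-point Gaussian quadrature rule for $\mu$ on $O_j$. Denote its nodes by $\lambda_c\in O_j$ and its positive weights by $\beta_c^2$, where $c$ ranges over an index set $\mathcal C_j$. The rule is exact for polynomials of degree less than $k_j$. In particular, $\sum_{c\in\mathcal C_j}\beta_c^2=\mu(O_j)$. Define

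$$
\tilde\Gamma=\mu(\Lambda,\infty)\,\mathrm{Id}+\sum_{j=-J}^{j_1-1}\sum_{c\in\mathcal C_j}\beta_c^2\,\Gamma[F_{\lambda_c}].
$$

**Lemma 2.1.** *We have*

$$
\|\Gamma^{-1/2}\tilde\Gamma\Gamma^{-1/2}-\mathrm{Id}\|_{HS}\le C\big(2^{-(2-2H)J}+N^{-1/2}\big).
$$

*Proof.* Let $\chi$ be smooth, compactly supported and equal to one on $[0,1]$. A step function on $[0,N]$ is unchanged by multiplication by $\chi(\cdot/N)$. Therefore

$$
\hat u(\eta)=\frac1{2\pi}\int\hat u(\xi)\,N\hat\chi(N(\eta-\xi))\,d\xi.
$$

Cauchy–Schwarz and the inequality $|\xi|^\alpha\le|\eta|^\alpha+|\xi-\eta|^\alpha$ give

$$
\sup_{u\ne0}\frac{|\hat u(\eta)|^2}{u^*\Gamma u}\le C\int|\xi|^\alpha N^2|\hat\chi(N(\eta-\xi))|^2d\xi\le CN(|\eta|^\alpha+N^{-\alpha}).
$$

If we write $\hat u(\eta)=e(\eta)^*u$, the left side equals $e(\eta)^*\Gamma^{-1}e(\eta)$. Integrating against $F_\lambda(\eta)$ yields

$$
\operatorname{tr}(\Gamma^{-1}\Gamma[F_\lambda])\le C(N\lambda^{2H}+N^{2-2H}\lambda).
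$$

For $f_j=\int_{O_j}F_\lambda\,\mu(d\lambda)$ we conclude that

$$
\operatorname{tr}(\Gamma^{-1}\Gamma[f_j])\le C\big(2^j+2^{(2-2H)j}\big),\qquad j\in\mathbb Z. \tag{5}
$$

Next we bound the quadrature error. On the disc $|z-3\nu_j/2|\le\nu_j$ we have $|\arg z|<\pi/4$ and $|z|\le5\nu_j/2$. So $z\mapsto F_z(\xi)$ is analytic there, and

$$
|F_z(\xi)|\le\sqrt2\,F_{|z|}(\xi)\le9F_{\nu_j}(\xi).
$$

By Cauchy's estimates, its Taylor polynomial of degree $k_j-1$ at the center has error at most $18\cdot2^{-k_j}F_{\nu_j}(\xi)$ on $O_j$. Since $F_\lambda$ increases with $\lambda$,

$$
\Big|\sum_{c\in\mathcal C_j}\beta_c^2F_{\lambda_c}-f_j\Big|\le36\cdot2^{-k_j}\mu(O_j)F_{\nu_j}\le36\cdot2^{-k_j}f_j .
$$

If $-B\le A\le B$ for symmetric matrices, then $\|A\|_{HS}\le\operatorname{tr}B$, as one sees in an eigenbasis of $A$. By (5), the quadrature errors and the omitted intervals $j<-J$ therefore contribute at most

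$$
C\sum_{j\ge-J}2^{-k_j}\big(2^j+2^{(2-2H)j}\big)+C\sum_{j<-J}\big(2^j+2^{(2-2H)j}\big)\le C2^{-(2-2H)J}.
$$

Finally, by (3), replacing $F_\lambda$ by 1 for $\lambda>\Lambda$ contributes at most $C\sqrt N\Lambda^{-2H}\le CN^{-1/2}$. $\square$

The next lemma replaces a group of stocks by its mean response.

**Lemma 2.2.** *Let $Y^{(1)},\dots,Y^{(m)}$ be the return vectors of $m$ stocks with the same price $W$ and independent trades of rate $\lambda<\infty$. Let $G$ be a centered Gaussian vector, independent of $W$ and the trades, with covariance at least $s\,\mathrm{Id}$, where $s>0$. For $\beta>0$, put $\theta=\beta^2/(m^2s)$. Then, for every integer $q\ge1$,*

$$
d_{TV}\Big(G+\frac\beta m\sum_{i=1}^mY^{(i)},\ G+\beta\bar Y\Big)\le4m\theta\sqrt N+C_q\,m\,\big(\theta(N+1/\lambda)\big)^q .
$$

*Proof.* We first show that

$$
\mathbb E\|\operatorname{Cov}(Y\mid W)\|_{HS}\le7\sqrt N. \tag{6}
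$$

Fix $u\in\mathbb R^N$ and extend it by zero to $\mathbb Z$. For a time $x$, let $x^-$ and $x^+$ be the trades just before and after $x$. Adding a trade at $x$ changes $\langle u,Y\rangle$ by

$$
(W(x)-W(x^-))\,(u_{\lceil x\rceil}-u_{\lceil x^+\rceil}).
$$

The variables $x-x^-$ and $x^+-x$ are independent exponentials. The Poincaré inequality (14), applied conditionally on $W$, gives

$$
\operatorname{Var}(\langle u,Y\rangle\mid W)\le\sum_{t=1}^Nu_t^2D_t,\qquad D_t=2\int g(x)h_t(x)\,dx,
$$

where

$$
g(x)=\lambda\int_0^\infty(W(x)-W(x-a))^2\lambda e^{-\lambda a}da,\qquad h_t(x)=1_{\{\lceil x\rceil=t\}}+\mathbb P(\lceil x^+\rceil=t).
$$

Here $\int h_t=2$, and Minkowski's inequality gives $\|g(x)\|_{L^2}\le\sqrt3$. Thus $\mathbb ED_t^2\le48$. Since $0\le\operatorname{Cov}(Y\mid W)\le\operatorname{diag}(D_t)$, and $\|\cdot\|_{HS}$ is monotone on nonnegative matrices, (6) follows.

Given the trades, the $Y_t$ are centered Gaussian variables whose variances sum to at most $N-\tau(0)$. Since $-\tau(0)$ is exponential with rate $\lambda$,

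$$
\mathbb E\|Y-\bar Y\|^{2q}\le C_q(N+1/\lambda)^q. \tag{7}
$$

Write $G=\sqrt s\,G_0+G_1$, with $G_0$ standard Gaussian and $G_1$ independent of it. Given $W$, the vectors $U_i=\sqrt\theta\,(Y^{(i)}-\bar Y)$ are independent and centered, and

$$
G+\frac\beta m\sum_iY^{(i)}=G_1+\beta\bar Y+\sqrt s\Big(G_0+\sum_iU_i\Big).
$$

Remove the $U_i$ one at a time, as in Lindeberg's method. Adding an independent vector cannot increase total variation. By Lemma A.1, each removal therefore costs at most

$$
\tfrac12\|\operatorname{Cov}(U_1\mid W)\|_{HS}+\tfrac32\,\mathbb E\{\|U_1\|^{2q}\mid W\}.
$$

Average over $W$ and use (6) and (7). $\square$

***Proof of Theorem 2.1:*** Fix $A\ge1$ and set

$$
m_j=\big\lceil AN^{1/2+\alpha}2^{-\alpha j/4}\big\rceil,\qquad -J\le j<j_1 .
$$

Because $2^j<N^2$, the number inside the ceiling is at least one.

Take independent Brownian motions $W^0$ and $W^c$. The market has one continuously traded stock with price $\mu(\Lambda,\infty)^{1/2}W^0$. For each $c\in\mathcal C_j$, it has a group of $m_j$ stocks, each with price $\beta_cW^c/m_j$ and rate $\lambda_c$. The correlations are nonnegative, and

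$$
T\le2^JN,\qquad M=1+\sum_jk_jm_j\le C_JAN^{2H-1/2}. \tag{8}
$$

Replace the contribution of each group $c$ to the returns by its mean response $\beta_c\bar Y^c$. Do this one group at a time, in order of decreasing $j$. By (4), the final law is $\mathcal N(0,\tilde\Gamma)$.

When a group in $\mathcal C_j$ is replaced, the continuously traded stock and the groups with $j'>j$ already form an independent Gaussian vector. Let $\nu^*$ be the smallest $\nu_{j'}\ge1$ with $j'>j$, so that $\nu^*\le2\max(\nu_j,1)$. By (3), this Gaussian vector has covariance at least $c_0\,\mu(\nu^*,\infty)\,\mathrm{Id}$. Lemma 2.2 therefore applies with

$$
s=s_j=c_0\max(\nu_j,1)^{-\alpha}.
$$

The groups not yet replaced are independent summands and do not increase the distance. Note that

$$
\frac1{s_j}\sum_{c\in\mathcal C_j}\beta_c^2=\frac{\mu(O_j)}{s_j}\le C\big(1+N^\alpha2^{-\alpha j}\big).
$$

Hence the first error terms in Lemma 2.2 add up to at most

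$$
\frac CA\sum_{j=-J}^{j_1-1}\big(N^{-\alpha}2^{\alpha j/4}+2^{-3\alpha j/4}\big)\le\frac{C_J}A .
$$

For the second error terms, every group in $\mathcal C_j$ satisfies

$$
\theta\,(N+1/\lambda_c)\le C_J\big(N^{-2\alpha}2^{\alpha j/2}+N^{-\alpha}2^{-\alpha j/2}\big)\le C_JN^{-\alpha}.
$$

These terms add up to at most $C_qM(C_JN^{-\alpha})^q$. By (8), this tends to zero if we fix $q\ge2/\alpha$.

Lemmas 2.1 and A.2(i) now give, for large $J$,

$$
d_{TV}(P_N,Q_N)\le C2^{-(2-2H)J}+C_J/A+o(1)\qquad(N\to\infty).
$$

Choose first $J$ and then $A$. $\square$

**Remark 2.1.** Perfect correlation within groups and the infinite rate are only conveniences. For fixed $N$, the returns given the trades are Gaussian with a nonsingular covariance. This covariance changes little, in probability, if each stock receives a small independent Brownian component and the infinite rate is made large and finite. So $P_N$ changes by arbitrarily little in total variation.

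### 2.3 Detection of Stale Prices

The converse allows any seasonality or stochastic volatility permitted in Section 1.2.

**Theorem 2.2.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For all large $N$ there is a set $\mathcal A_N\subset\mathbb R^N$ such that $Q_N(\mathcal A_N)\ge1-\varepsilon$, while $P_N(\mathcal A_N)\le\varepsilon$ for every market satisfying at least one of these conditions:*

*(a) $M\le c_\varepsilon N^{2H-1/2}$;*

*(b) the correlations are nonnegative and $T\le c_\varepsilon N$.*

The test compares the finest scale with a coarse one. Fix an integer $L\ge2$ and put $\ell=2\lfloor N/(4L)\rfloor$. For large $N$ we have $2L\ell\le N\le4L\ell$. Define

$$
y_k=r_{2k}-r_{2k-1}\quad(1\le k\le N/2),\qquad S=\sum_ky_k^2,
$$

$$
R_b=I_{b\ell}-I_{(b-1)\ell}\quad(1\le b\le2L).
$$

Up to normalization, $S$ is the finest level of the Haar scale spectrum of the returns. For a constant $K$, let $\mathcal A_N$ be the set on which

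$$
|S-\mathbb E_{Q_N}S|\le K\sqrt N,\qquad\sum_{b=1}^{2L}R_b^2\le KL\ell^{2H},\qquad\Big|\sum_{b\text{ even}}R_b\Big|\ge\frac{(L\ell)^H}K. \tag{9}
$$

Let $\mathcal T$ be the sigma-field generated by the volatility and all trades. Given $\mathcal T$, the returns are centered Gaussian. Write $\operatorname{Var}_{\mathcal T}$ and $\operatorname{Cov}_{\mathcal T}$ for conditional variances and covariances. Let $\kappa$ be the largest eigenvalue of $\operatorname{Cov}_{\mathcal T}(y)$, and put

$$
v=\sum_{b=1}^{2L}\operatorname{Var}_{\mathcal T}R_b .
$$

The following lemma is the main step. In case (a), it shows that dependence between distant blocks forces a large eigenvalue at the finest scale.

**Lemma 2.3.** *Given $L$ and $\eta>0$, there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. If a market satisfies (a) or (b) with constant $c$, and $b<b'$ are even, then with probability at least $1-\eta$,*

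$$
|\operatorname{Cov}_{\mathcal T}(R_b,R_{b'})|\le\eta\,\big(v+\kappa N^{2H-1/2}\big). \tag{10}
$$

*Proof.* Let $t_0=b\ell$, and let $\mathcal F$ be generated by the volatility and the trades up to $t_0$. Put

$$
a_i=\operatorname{Cov}_{\mathcal T}\big(X^i(t_0)-X^i(\tau_i(t_0)),\,R_b\big).
$$

These numbers are $\mathcal F$-measurable. Continuously traded stocks have $a_i=0$ and will be ignored. For the others, let $t_i$ be the first trade after $t_0$. Given $\mathcal F$, the $t_i-t_0$ are independent exponentials.

The variable $R_b$ involves only increments of $X$ before $t_0$. After $t_0$, such increments of $X^i$ enter the index only at the trade $t_i$. Consequently,

$$
\operatorname{Cov}_{\mathcal T}(r_t,R_b)=\sum_ia_i1_{\{\lceil t_i\rceil=t\}},\qquad t>t_0. \tag{11}
$$

*Case (a).* Take $c\le1$, so that $M\le N^{3/2}$. Put

$$
B=((b'-1)\ell,b'\ell],\qquad \mathcal S=\{i:t_i\in B\},\qquad V=\sum_{i\in\mathcal S}a_i^2 .
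$$

By (11) and Cauchy–Schwarz,

$$
\operatorname{Cov}_{\mathcal T}(R_b,R_{b'})^2\le MV. \tag{12}
$$

Let $z$ have coordinates $\operatorname{Cov}_{\mathcal T}(y_k,R_b)$ for the pairs of minutes contained in $B$, and zero elsewhere. Then

$$
\|z\|^2=\operatorname{Cov}_{\mathcal T}(\langle z,y\rangle,R_b)\le\|z\|\sqrt{\kappa v},
$$

so $\|z\|^2\le\kappa v$. By (11), $z=\sum_{i\in\mathcal S}a_i\zeta_i$. Here $\zeta_i$ is the coordinate vector with index $\lceil t_i/2\rceil$, with a sign given by the parity of $\lceil t_i\rceil$. We show that $\|z\|^2\ge V/2$ with high probability.

The block $B$ starts at least $\ell$ minutes after $t_0$. So, outside an event of probability at most $Me^{-\ell/\sqrt N}$, every $i\in\mathcal S$ has $\lambda_i\le N^{-1/2}$. Condition on $\mathcal F$ and on such a set $\mathcal S$, and suppose $V>0$, since otherwise there is nothing to prove. The times $t_i$, $i\in\mathcal S$, remain independent. Their densities are bounded by

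$$
\frac{\lambda_i}{1-e^{-\lambda_i\ell}}\le\lambda_i+\frac1\ell\le2N^{-1/2}
$$

for large $N$. Each pair of minutes thus has probability at most $p=4N^{-1/2}$. It follows that

$$
\|\mathbb E\zeta_i\|^2\le p,\qquad \operatorname{Cov}\zeta_i\le p\,\mathrm{Id},\qquad \operatorname{tr}\operatorname{Cov}\zeta_i\le1 .
$$

Write $\bar z=\mathbb Ez$ and $\tilde\zeta_i=\zeta_i-\mathbb E\zeta_i$. Then

$$
\|z\|^2=\|\bar z\|^2+\sum_ia_i^2\|\tilde\zeta_i\|^2+Z_1+Z_2,
$$

where

$$
Z_1=2\sum_ia_i\langle\bar z,\tilde\zeta_i\rangle,\qquad Z_2=\sum_{i\ne i'}a_ia_{i'}\langle\tilde\zeta_i,\tilde\zeta_{i'}\rangle .
$$

Since $\|\tilde\zeta_i\|\ge1-\sqrt p$, the second term in the expansion is at least $3V/4$ for large $N$. Independence gives

$$
\mathbb EZ_1^2\le4pV\|\bar z\|^2,\qquad\mathbb EZ_2^2\le2pV^2 .
$$

If $\|z\|^2<V/2$, then either $|Z_1|>\|\bar z\|^2+V/8\ge\|\bar z\|\sqrt{V/2}$ or $|Z_2|>V/8$. By Chebyshev's inequality, these events have probabilities at most $8p$ and $128p$.

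Thus $V\le2\kappa v$ outside an event of probability at most $N^{3/2}e^{-\ell/\sqrt N}+136p$, which tends to zero. When $V\le2\kappa v$, (12) gives

$$
|\operatorname{Cov}_{\mathcal T}(R_b,R_{b'})|\le\sqrt{2M\kappa v}\le\sqrt c\,\big(v+\kappa N^{2H-1/2}\big).
$$

It suffices to take $c\le\eta^2$.

*Case (b).* Now all $a_i$ are nonnegative. Put

$$
a=\sum_ia_i,\qquad a^+=\sum_ia_i1_{\{t_i>t_0+\ell\}},\qquad \gamma=e^{-1/(8Lc)} .
$$

Since $\lambda_i\ell\ge1/(4Lc)$, we have $\mathbb E\{a^+\mid\mathcal F\}\le\gamma^2a$. By Markov's inequality, $a^+\le\gamma a$ with probability at least $1-\gamma$. On this event, if $\gamma\le1/2$, (11) gives

$$
0\le\operatorname{Cov}_{\mathcal T}(R_b,R_{b'})\le a^+\le2\gamma(a-a^+)=2\gamma\operatorname{Cov}_{\mathcal T}(R_b,R_{b+1})\le\gamma v .
$$

Choose $c$ so small that $\gamma\le\min(\eta,1/2)$. $\square$

***Proof of Theorem 2.2:*** Consider first $Q_N$. By (1), $\operatorname{Cov}(y_k,y_{k'})=O((1+|k-k'|)^{2H-4})$, so $\operatorname{Var}S\le CN$. Self-similarity gives $\mathbb E\sum_bR_b^2=2L\ell^{2H}$. Since $\varrho(k)\ge H(2H-1)(1+|k|)^{2H-2}$, the Gaussian variable $\sum_{b\text{ even}}R_b$ has variance at least $c_0(L\ell)^{2H}$. Hence, for $K\ge1$,

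$$
Q_N(\mathcal A_N)\ge1-C/K,
$$

uniformly in $L$ and $N$. Fix $K$ so that $C/K\le\varepsilon$.

Now consider a market, and choose $K_1$ with $2\sqrt{K/K_1}\le\varepsilon/2$. If $\kappa>K_1\sqrt N$, Lemma A.2(ii) shows that the first condition in (9) has conditional probability at most $\varepsilon/2$ given $\mathcal T$. If $v>K_1L\ell^{2H}$, Lemma A.2(iii) gives the same bound for the second condition.

In the remaining case, suppose that (10) holds for all pairs of even blocks. Using $N^{2H}\le16(L\ell)^{2H}$, we obtain

$$
\operatorname{Var}_{\mathcal T}\sum_{b\text{ even}}R_b\le v+L^2\eta\big(v+\kappa N^{2H-1/2}\big)\le K_1\big(L^{1-2H}+17L^2\eta\big)(L\ell)^{2H}.
$$

By Chebyshev's inequality, the third condition in (9) then has conditional probability at most

$$
K^2K_1\big(L^{1-2H}+17L^2\eta\big). \tag{13}
$$

Choose $L$ large, and then $\eta$ small, so that (13) and $L^2\eta$ are both at most $\varepsilon/2$. Let $c_\varepsilon$ be the constant supplied by Lemma 2.3. The probability that (10) fails for some pair is at most $L^2\eta$. Therefore $P_N(\mathcal A_N)\le\varepsilon$. $\square$

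Together, the two theorems locate the threshold.

**Corollary 2.1.** *Let $\delta_N$ be the infimum of $d_{TV}(P_N,Q_N)$ over markets with constant volatility, nonnegative correlations, at most $M_N$ stocks, and $T\le T_N$. Put*

$$
\omega_N=\min\Big(\frac{M_N}{N^{2H-1/2}},\ \frac{T_N}N\Big).
$$

*Then $\delta_N\to0$ if $\omega_N\to\infty$, and $\delta_N\to1$ if $\omega_N\to0$.*

## 3 Consequences for the S&P 500 Index

### 3.1 Imitating the Scale Spectrum

Far fewer stocks are needed if only second moments have to be matched.

**Proposition 3.1.** *For $\varepsilon\in(0,1)$ and all large $N$, there is a market with constant volatility, nonnegative correlations, $M\le C_\varepsilon N^{2H-1}$ and $T\le C_\varepsilon N$, such that*

$$
(1-\varepsilon)\Gamma\le\operatorname{Cov}(r_1,\dots,r_N)\le(1+\varepsilon)\Gamma .
$$

*Conversely, any market with constant volatility and nonnegative correlations that satisfies this covariance bound has $M\ge\frac{1-\varepsilon}{1+\varepsilon}N^{2H-1}$.*

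*Proof.* Use the market of Theorem 2.1 with the smaller group sizes $m_j=\lceil AN^\alpha2^{-\alpha j/2}\rceil$. Then $M\le C_J(AN^\alpha+\log^2N)$.

For one standard stock, $\operatorname{Cov}Y=\mathrm{Id}$. Two such stocks with the same price have cross-covariance $\Gamma[F_\lambda]$, by (4). A group $c\in\mathcal C_j$ therefore contributes

$$
\beta_c^2\Big(\Gamma[F_{\lambda_c}]+\frac{\mathrm{Id}-\Gamma[F_{\lambda_c}]}{m_j}\Big)
$$

to the covariance of the returns. By (3),

$$
0\le\operatorname{Cov}(r)-\tilde\Gamma\le\sum_j\frac{\mu(O_j)}{m_j}\,\mathrm{Id}\le\frac{C_J}A\,\Gamma .
$$

Apply Lemma 2.1, choosing first $J$ and then $A$.

For the converse, let $\Sigma=\sigma\sigma^\top$. Nonnegative correlations give $\operatorname{tr}\Sigma\le\operatorname{Var}r_1\le1+\varepsilon$. By Minkowski and Cauchy–Schwarz,

$$
(1-\varepsilon)N^{2H}\le\operatorname{Var}(I_N-I_0)\le\Big(\sum_i\sqrt{N\Sigma_{ii}}\Big)^2\le NM\operatorname{tr}\Sigma .\qquad\square
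$$

Hold this market fixed and let the length of the record tend to infinity. A detail coefficient from a pyramidal algorithm with finite filters is a fixed linear combination of consecutive returns. The returns are stationary and mixing, being a shift-invariant function of Brownian increments and Poisson processes.

By the ergodic theorem, the scale spectrum converges almost surely at every scale whose filter spans at most $N$ minutes. Its limit is within a factor $1\pm\varepsilon$ of the limit for fBm. Any fixed regression on these log-spectra thus has a limit within $O(\varepsilon)$ of its limit for fBm. A longer record does not remove the error.

### 3.2 The Hurst Parameter and Market Efficiency

Theorem 2.1 limits any extension of the robustness properties in [3]. Let $\hat H$ be any estimator based on $N$ index returns, and put $d=(H-1/2)/2$. The events $\{|\hat H-H|<d\}$ and $\{|\hat H-1/2|<d\}$ are disjoint. For the market in that theorem, this gives

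$$
Q_N\big(|\hat H-H|\ge d\big)+P_N\big(|\hat H-1/2|\ge d\big)\ge1-\varepsilon .
$$

No estimator can therefore both recover $H$ for fBm and report $1/2$ for all efficient markets of this size and liquidity.

At $H=0.6$, the exponents for the full law and for the covariance are 0.7 and 0.2. For the segment lengths $2^{12}$ and $2^{14}$ used in [3], $N^{0.7}$ is about 340 and 890. We have not tracked constants, so the proximity of these numbers to 500 is only suggestive.

The liquidity condition matters more. With nonnegative correlations, imitating the full law requires some stocks to trade only about once per segment, which is implausible for the S&P 500. We do not claim that the findings of [3] are an artifact. Excluding that possibility, however, requires information about trading rates and attention to horizons longer than the waiting times. The estimator in [3] gives most weight to the finest scales, where Proposition 3.1 applies with short waiting times.

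## 4 Conclusion

For $H>1/2$ and independent Poisson trading, an index of Brownian stocks can reproduce the law of $N$ observations of fBm to any fixed accuracy. Among markets with nonnegative correlations, this takes order $N^{2H-1/2}$ stocks and waiting times of order $N$. The lower bound on the number of stocks also holds for arbitrary correlations and exogenous volatility. Matching only the covariance takes order $N^{2H-1}$ nonnegatively correlated stocks. The behavior of the distance at the critical order is not determined here, nor is the threshold for non-Poisson or price-dependent trading.

## A Appendix

### A.1 The Poisson Poincaré Inequality

Let $\Pi$ be a Poisson process on $\mathbb R$ with rate $\lambda$, and let $\Phi(\Pi)$ be square integrable. Then [11, Theorem 18.7]

$$
\operatorname{Var}\Phi(\Pi)\le\lambda\int_{\mathbb R}\mathbb E\big(\Phi(\Pi\cup\{x\})-\Phi(\Pi)\big)^2dx. \tag{14}
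$$

### A.2 Gaussian Inequalities

The first lemma uses the standard second moment formula for Gaussian mixtures; see [9].

**Lemma A.1.** *Let $G_0\sim\mathcal N(0,\mathrm{Id})$, and let $U$ be an independent, centered, square integrable vector. For $q\ge1$,*

$$
d_{TV}(G_0+U,G_0)\le\tfrac12\|\operatorname{Cov}U\|_{HS}+\tfrac32\,\mathbb E\|U\|^{2q}.
$$

*Proof.* Put $U_0=U1_{\{\|U\|\le1\}}$. Both $\mathbb P(U\ne U_0)$ and $\|\mathbb EU_0\|$ are at most $\mathbb E\|U\|^{2q}$, and $\mathbb EU_0U_0^\top\le\operatorname{Cov}U$. Let $U_0'$ be an independent copy of $U_0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the chi-square divergence of $G_0+U_0$ from $G_0$ is

$$
\mathbb Ee^{\langle U_0,U_0'\rangle}-1\le\|\mathbb EU_0\|^2+\|\operatorname{Cov}U\|_{HS}^2 .
$$

Total variation is at most half the square root of this divergence. $\square$

**Lemma A.2.** *(i) If $\Delta=\|\Gamma^{-1/2}\tilde\Gamma\Gamma^{-1/2}-\mathrm{Id}\|_{HS}\le1/2$, then $d_{TV}(\mathcal N(0,\Gamma),\mathcal N(0,\tilde\Gamma))\le\Delta/2$.*

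*Now let $Z$ be a centered Gaussian vector whose covariance has largest eigenvalue $\kappa>0$ and trace $v$.*

*(ii) The variable $\|Z\|^2$ lies in any given interval of length $x$ with probability at most $\sqrt{x/\kappa}$.*

*(iii) $\mathbb P(\|Z\|^2\le x)\le2\sqrt{x/v}$.*

*Proof.* For (i), the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$ bounds the relative entropy by $\Delta^2/2$. Apply Pinsker's inequality.

For the other parts, write $\|Z\|^2=\sum_k\kappa_k\xi_k^2$, with independent standard normal $\xi_k$ and $\kappa_1=\kappa$. Conditioning on all terms but the first proves (ii), because $\xi_1^2$ has a decreasing density. Finally,

$$
\mathbb P(\|Z\|^2\le x)\le e\prod_k(1+2\kappa_k/x)^{-1/2}\le e\,(1+2v/x)^{-1/2},
$$

which proves (iii). $\square$
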